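# Strong Neural Matrix Laws: Operator Norms and Outliers of Non-Gaussian Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobians and trained weights of a wide neural network are polynomials in its initial weight matrices and in diagonal and rank-one matrices computed from those same weights. For Gaussian weights, Yang's *Free Independence Principle* gives the limiting spectral distribution of such a polynomial. It does not give the operator norm, which a single outlier can change. We prove that the operator norm converges to the norm of an explicit operator, acting on the limiting random variables of the Tensor Program. Outlier eigenvalues converge too, with their multiplicities and eigenvectors. The limits are the same for every centered, unit-variance weight distribution with $t^4\,\mathbb P(|w|>t)\to0$, and this tail condition is necessary. Two consequences are: 1) the extreme singular values of network Jacobians have universal limits, with weight sharing allowed; 2) the outlying singular values of trained weights are given by the roots of an explicit polynomial. The proof rests on a new tool: the Gaussian conditioning technique remains valid for non-Gaussian matrices, up to an error that vanishes in operator norm.

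## 1 Introduction

A network computes its activations from its weights, and its Jacobian multiplies the two together. Yang [1] showed that, for wide Gaussian networks, this dependence has no effect on normalized traces: the weights are asymptotically free from the diagonal matrices of bounded functions of the activations. This is the Free Independence Principle (FIP).

We determine the effect of the dependence on operator norms and on individual outlying eigenvalues, for Gaussian and non-Gaussian weights alike. The next two subsections explain the problem and the method, and a list of results follows them.

### 1.1 Extreme Singular Values in Deep Learning

The motivation for FIP was dynamical isometry [2], which asks that *every* singular value of the Jacobian be well behaved. A limiting distribution leaves $o(n)$ singular values uncontrolled, including the largest. One might hope that the largest sits at the edge of that distribution. It need not.

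**Example.** Let $W_1,\dots,W_{16}$ be independent $n\times n$ matrices with $\mathcal N(0,1/n)$ entries, and let $v$ be the all-ones vector. Put
$$P=\tfrac1{16}\sum_i W_i^\top D_iW_i,\qquad D_i=\operatorname{Diag}(\mathbb 1\{|W_iv|>1\}),$$
with the indicator applied coordinatewise. Let $G\sim\mathcal N(0,1)$ and $p=\mathbb P(|G|>1)$. By FIP, the spectral distribution of $P$ tends to a Marchenko–Pastur law with right edge $(\sqrt p+\frac14)^2<0.67$. However, $v^\top Pv/n\to\mathbb E[G^2;|G|>1]>0.80$. Spectral methods for phase retrieval exploit outliers of this kind [23, 24].

A theory of operator norms therefore needs a limit object that retains the dependence.

### 1.2 Conditioning Without Gaussianity

A Gaussian matrix, conditioned on a few matrix-vector products, is an independent copy of itself plus a matrix of bounded rank. This fact [6, 7] underlies the Master Theorem of [1]. It has no exact analogue for other distributions. Known universality proofs use moment expansions or interpolation instead, and they control averages over coordinates.

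**Our method.** We recover the Gaussian decomposition approximately, by a coupling. Suppose $W$ has entries $\pm n^{-1/2}$ and $v$ is the all-ones vector. Then $Wv$ records the number of plus signs in each row. Draw new counts, independently of the old ones, and attain them by flipping about $\sqrt n$ randomly chosen signs per row.

The new matrix has exactly the law of $W$, and it is exactly independent of $Wv$. It differs from $W$ by a rank-one matrix plus a matrix of vanishing operator norm. Since it is again iid, we can repeat the construction at the next line of the program, on either side of the matrix.

**Summary of Our Contributions.**

1. We prove the Strong Master Theorem, which gives convergence of operator norms, outliers and their eigenvectors under the optimal tail condition (Section 2).
2. We extend Gaussian conditioning to non-Gaussian matrices (Theorem 2.10).
3. We prove a Baik–Ben Arous–Péché (BBP) law for spikes computed from the matrix itself (Section 3).
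4. We show that FIP describes the whole spectrum apart from isolated outliers of finite multiplicity (Section 4).
5. We apply these results to Jacobians and to trained weights (Section 5).

## 2 Programs and Their Limit Operators

**Notation.** For $x,y\in\mathbb R^n$ write
$$\langle x,y\rangle=x^\top y/n,\qquad |x|=\langle x,x\rangle^{1/2},\qquad x\otimes y=xy^\top/n.$$
The norm $\|\cdot\|$ is the operator norm for matrices and operators, and the $L^2$ norm for random variables. We write $\operatorname{tr}=\frac1n\operatorname{Tr}$.

Limits are in probability as $n\to\infty$, and *whp* means with probability tending to one. We write $x\approx y$ if $|x-y|\to0$, and $M\approx M'$ if $\|M-M'\|\to0$. The *empirical law* of $x^1,\dots,x^k$ is the law of the row $(x^1_\alpha,\dots,x^k_\alpha)$ for uniform $\alpha\in[n]$. Its convergence is meant in the quadratic Wasserstein distance.

**Setup 2.1.** Let $\mathcal W$ be a finite set of independent $n\times n$ matrices. Each has iid entries distributed as $w/\sqrt n$, where
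$$\mathbb Ew=0,\qquad \mathbb Ew^2=1,\qquad \lim_{t\to\infty}t^4\,\mathbb P(|w|>t)=0.\tag{1}$$
The law of $w$ may depend on the matrix but not on $n$. Let $\mathcal V$ be a finite set of vectors, independent of $\mathcal W$, whose empirical law converges to the law of a random vector $Z^{\mathcal V}$. Let $\zeta^1,\zeta^2,\dots$ be iid standard Gaussian *spare* vectors, independent of all of these. The *initial vectors* are those of $\mathcal V$ together with the spare ones.

We use the language of [1], with scalars.

**Definition 2.2.** A *program* starts from finitely many initial vectors and applies finitely many of the following instructions.

- **MatMul:** form $Wx$ or $W^\top x$, for $W\in\mathcal W$.
- **Nonlin:** form $\phi(x^1,\dots,x^k;\theta)$ coordinatewise.
- **Moment:** form the scalar $\frac1n\sum_\alpha\psi(x^1_\alpha,\dots,x^k_\alpha;\theta)$.

Here $\theta$ is a tuple of earlier scalars. The Borel functions $\phi$ and $\psi$ grow at most linearly and quadratically in $x$, respectively, locally uniformly in $\theta$. Each is almost surely continuous at the point $(Z^{x^1},\dots,Z^{x^k};\mathring\theta)$ defined in Box 1. A program is *Lipschitz* if it has no scalars and all its nonlinearities are Lipschitz.

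> **Box 1: The limit operators**
>
> Let $\Omega$ be the probability space generated by the following independent objects: $Z^{\mathcal V}$, standard Gaussians $Z^{\zeta^i}$, and two iid standard Gaussian sequences for each $W\in\mathcal W$. Fix an orthonormal basis of $L^2(\Omega)$. Let $A_W,B_W$ be the isometries of $L^2(\Omega)$ that send this basis to the two sequences. Define
> $$\mathbf W=A_W+B_W^*,\qquad Z^{Wx}=\mathbf WZ^x,\qquad Z^{W^\top x}=\mathbf W^*Z^x.$$
> A Nonlin line has the variable $\phi(Z^{x^1},\dots,Z^{x^k};\mathring\theta)$. A Moment line has the limit $\mathbb E\psi(Z^{x^1},\dots,Z^{x^k};\mathring\theta)$. Here $\mathring\theta$ collects the limits of the scalars in $\theta$.
>
> Let $\mathcal H\subseteq L^2(\Omega)$ be the closure of the set of all $Z^x$ from Lipschitz programs.

In the notation of [1], $A_WZ^x$ is the Gaussian part $\hat Z^{Wx}$, and $B_W^*Z^x$ is the correction $\dot Z^{Wx}$. The subspace $\mathcal H$ is invariant under $\mathbf W$ and $\mathbf W^*$. By truncation, it is also invariant under multiplication by its bounded elements.

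Our theorem needs only the following property of a vector.

**Definition 2.3.** Let $x$ be a function of the matrices and of finitely many initial vectors. We call $x$ *tracked*, with limit $Z^x\in\mathcal H$, if for each $\varepsilon>0$ some vector $x'$ of a Lipschitz program satisfies $|x-x'|\le\varepsilon$ whp and $\|Z^x-Z^{x'}\|\le\varepsilon$.

**Proposition 2.4.** *The empirical law of tracked vectors converges to the joint law of their limits. Tracked vectors and convergent scalars are closed under the instructions of Definition 2.2, with limits given by Box 1. In particular, every vector of a program is tracked.*

One stray diagonal entry can change an operator norm, so we must exclude such entries.

**Definition 2.5.** A tuple $d=(d^1,\dots,d^r)$ of tracked vectors is *confined* if the law $\nu$ of $Z^d$ has compact support and $\max_\alpha\operatorname{dist}(d_\alpha,\operatorname{supp}\nu)\to0$.

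A *program matrix* $P$ is a fixed noncommutative polynomial, with complex coefficients, in the letters
$$W,\qquad W^\top,\qquad \operatorname{Diag}(d^i),\qquad x\otimes y,$$
where $d$ is confined and $x,y$ are tracked. Its *limit operator* $\mathbf P$ acts on the complexification of $\mathcal H$. It is the same polynomial in $\mathbf W$, $\mathbf W^*$, multiplication by $Z^{d^i}$, and $X\mapsto Z^x\,\mathbb E[Z^yX]$.

**Proposition 2.6.** *Consider a program without scalars, with continuous nonlinearities, and with the rows of $\mathcal V$ in the support of $Z^{\mathcal V}$. Every tuple of bounded continuous functions of its vectors is confined.*

ReLU masks $\mathbb 1\{h^i>0\}$ are also confined whenever $(Z^{h^i})_i$ has a positive density, since every sign pattern then has positive probability.

**Theorem 2.7 (Strong Master Theorem).** *Under Setup 2.1, every program matrix satisfies*
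$$\|P\|\to\|\mathbf P\|.$$

The laws of the weights do not appear in Box 1, so the limit is universal.

**Corollary 2.8.** *Let $P$ be a real symmetric program matrix.*

1. *The spectrum of $P$ converges to that of $\mathbf P$ in Hausdorff distance.*
2. *If $x$ is tracked and the real Borel function $f$ is continuous near the spectrum of $\mathbf P$, then $f(P)x$ is tracked, with limit $f(\mathbf P)Z^x$.*
3. *Let $\lambda$ be an isolated eigenvalue of $\mathbf P$ of multiplicity $k<\infty$. Every small enough fixed interval around $\lambda$ contains exactly $k$ eigenvalues of $P$, whp. Their spectral subspace has an orthonormal basis of tracked vectors, whose limits form an orthonormal basis of $\ker(\mathbf P-\lambda)$.*

**Remark 2.9 (Necessity of the assumptions).** If the tail condition in (1) fails, then along a subsequence $W$ has an entry of modulus above $3$ with probability bounded below. Since $\|\mathbf W\|\le2$, the theorem fails for $P=W$. Confinement is also necessary, as polynomials in the diagonal letters alone show.

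The main tool is the following substitute for Gaussian conditioning.

**Theorem 2.10 (Decoupling).** *Let $x^1,\dots,x^k$ be the vectors of a Lipschitz program. Their empirical law converges to the law of $(Z^{x^1},\dots,Z^{x^k})$. On an enlarged probability space there are vectors $\bar x^i\approx x^i$ and matrices $W^\sharp$, for $W\in\mathcal W$, such that:*

1. *the family $(W^\sharp)$ has exactly the law of $\mathcal W$ and is independent of $(\bar x^1,\dots,\bar x^k)$;*
2. *$W^\sharp\approx W+\sum_j a^j\otimes b^j$, where the sum has a fixed number of terms, and each $a^j,b^j$ is a fixed linear combination of the $x^i$ and spare vectors.*

**Extensions.** Rectangular weights have the form $\operatorname{Diag}(p)W\operatorname{Diag}(p')$, with indicator vectors $p,p'$ placed in $\mathcal V$.

Faster-growing nonlinearities are covered whenever an ordinary Master Theorem is available for them, as in [1] or [5]. Such a theorem shows that $\phi(x)$ is close in $|\cdot|$ to a bounded Lipschitz function of $x$, so $\phi(x)$ is tracked.

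## 3 The BBP Law for Dependent Spikes

As a first calculation, we treat finite-rank perturbations. The classical results [20, 21] take the perturbation to be independent of the matrix.

Let $u^1,v^1,\dots,u^k,v^k$ be vectors of a program, and set
$$M=W+\sum_{a=1}^k u^a\otimes v^a.$$
Let $U_1,\dots,U_{2k}$ be the pairs $(Z^{u^a},0)$ followed by the pairs $(0,Z^{v^a})$. On pairs of random variables, define $N(X,Y)=(B_W^*Y,A_W^*X)$. Thus $N$ is the $\dot Z$ rule.

By Lemma C.1, $N$ expresses the variable of a program vector through variables of strictly earlier vectors. Hence $\sum_{j\ge0}m^jN^jU_i$ is a finite sum. Let $\Gamma(m)$ be the Gram matrix of these $2k$ sums. Its entries are polynomials in $m$. Put $S=\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}$.

**Theorem 3.1.** *List the numbers $m+1/m$ as $s_1\ge\dots\ge s_p$, where $m$ ranges over the roots in $(0,1)$ of*
$$\det\big(I-mS\Gamma(m)\big)=0,$$
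*each counted $\dim\ker(I-mS\Gamma(m))$ times. The $i$-th largest singular value of $M$ converges to $s_i$ for $i\le p$, and to $2$ for each fixed $i>p$.*

*Proof.* The map $L(X,Y)=(A_WY,B_WX)$ is an isometry with $L^*=N$. If $U$ has the columns $U_i$, then
$$\begin{pmatrix}0&\mathbf M\\ \mathbf M^*&0\end{pmatrix}=L+L^*+USU^*.$$
Let $s=m+1/m$ with $0<m<1$. Since $L^*L=I$,
$$(I-mL^*)(I-mL)=m(s-L-L^*).$$
So the resolvent $R=(s-L-L^*)^{-1}$, which preserves $\mathcal H\oplus\mathcal H$, satisfies
$$U^*RU=m\,U^*(I-mL)^{-1}(I-mL^*)^{-1}U=m\Gamma(m).$$
The maps $\Xi\mapsto SU^*\Xi$ and $c\mapsto RUc$ are mutually inverse bijections between the $s$-eigenspace and $\ker(I-mS\Gamma(m))$. This identifies the spectrum of $\mathbf M^*\mathbf M$ above $4$, which is discrete because $\mathbf M-\mathbf W$ has finite rank.

Now apply Corollary 2.8 to $M^\top M$. The lower bound $2$ for $i>p$ follows from the Marchenko–Pastur law. ∎

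**Example 3.2.** Let $v$ be initial with $\|Z^v\|=1$, and let $M=W+\psi(Wv)\otimes v$ with $\psi$ Lipschitz. Put $b=\mathbb E\psi(G)^2$ and $c=\mathbb E\,G\psi(G)$. Then $NU_1=cU_2$ and $NU_2=0$, so
$$\Gamma(m)=\begin{pmatrix}b+m^2c^2&mc\\ mc&1\end{pmatrix},\qquad \det(I-mS\Gamma(m))=1-(b+2c)m^2.$$
There is an outlier exactly when $\kappa=b+2c>1$, and it is located at $\sqrt\kappa+1/\sqrt\kappa$. Treating the spike as independent of $W$ would give $b$ in place of $\kappa$.

## 4 The Strong Free Independence Principle

Fix the law $\nu$ of a confined tuple. Let $\tau$ be the trace on polynomials in the weight and diagonal letters under which:

- each $W$ is a standard circular element;
- the diagonal letters commute and have joint law $\nu$;
- the pairs $\{W,W^\top\}$ and the family of diagonal letters are free.

Write $\|Q\|_\tau=\lim_k\tau((Q^*Q)^k)^{1/2k}$. The *free part* $P_0$ of a program matrix $P$ is obtained by setting all rank-one letters to zero.

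**Theorem 4.1 (Strong FIP).** *Every program matrix satisfies $\operatorname{tr}P\to\tau(P_0)$.*

*Suppose that $P$ is real symmetric, and let $\Sigma$ be the support of the law of $P_0$ under $\tau$. Then the spectrum of $\mathbf P$ contains $\Sigma$, and each of its other points is an isolated eigenvalue of finite multiplicity.*

*Consequently, the eigenvalues of $P$ away from $\Sigma$ converge, with multiplicities, to these isolated eigenvalues.*

**Intuition and Discussion.** Outside any fixed neighborhood of the spectrum predicted by FIP, there are only boundedly many eigenvalues. The span of their eigenvectors can be approximated to any accuracy by a program whose length does not depend on $n$.

The trace method of [1] misses them because it probes $P$ with an independent Gaussian vector. The spectral measure of $\mathbf P$ at such a vector is exactly the FIP law.

## 5 Jacobians and Trained Weights of a Neural Network

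**Theorem 5.1.** *Suppose a forward pass is a program without scalars, whose nonlinearities are $C^1$ with bounded derivatives. Suppose the rows of $\mathcal V$ are iid copies of $Z^{\mathcal V}$. Let $J$ be the Jacobian of one of its vectors with respect to an earlier one.*

*Then $\|J\|\to\|\mathbf J\|$, and the set of singular values of $J$ converges in Hausdorff distance to the spectrum of $(\mathbf J^*\mathbf J)^{1/2}$. The outliers converge with multiplicities. These limits are the same for all weight laws satisfying (1).*

*Proof.* By the chain rule, $J$ is a polynomial in the weights, their transposes, and diagonal matrices of partial derivatives. The diagonals are confined by Proposition 2.6. Apply Corollary 2.8 and Theorem 4.1 to $J^\top J$. ∎

This includes residual and recurrent networks, and networks that use both $W$ and $W^\top$ in the forward pass.

**Trained weights.** Consider a perceptron with fixed input dimension,
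$$h^l=W^lx^{l-1},\qquad x^l=\phi(h^l),\qquad f=\langle v,x^L\rangle,$$
where $\phi$ is $C^1$ with bounded derivative. The initial values of $v$ and of the columns of $W^1$ form $\mathcal V$. The backward vectors are
$$\delta^L=\phi'(h^L)\odot v,\qquad \delta^{l-1}=\phi'(h^{l-1})\odot W^{l\top}\delta^l.$$
Let $\chi$ be the derivative of a $C^1$ loss at $f$. An SGD step in the maximal update parametrization [3] is
$$W^l\leftarrow W^l-\eta\chi\,\delta^l\otimes x^{l-1}\quad(l\ge2),\qquad W^1\leftarrow W^1-\eta\chi\,\delta^1x^{0\top},\qquad v\leftarrow v-\eta\chi\,x^L.$$
Any fixed number of such steps is a program. Each trained hidden matrix is its initial value plus finitely many rank-one letters. We conclude:

**Corollary 5.2.** *After any fixed number of steps, the leading singular values of every hidden weight matrix converge to the limits in Theorem 3.1. These limits are the same for all laws of the initial hidden weights satisfying (1).*

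**Spectral instructions.** By Theorem 2.7 and Corollary 2.8, a computation may also divide by $\|P\|$ when $\mathbf P\ne0$. For real symmetric $P$, it may apply $P^{-1}$ when $\mathbf P$ is invertible, or extract a simple outlier eigenvector. (The sign of the eigenvector is fixed by a tracked vector with which it has nonzero limiting overlap.)

The results are again tracked, so the theorem applies to whatever is computed from them. This covers spectral normalization and spectral initialization.

## 6 Proof Sketch of the Strong Master Theorem

The lower bound follows by testing $P$ on program vectors. The upper bound has three steps.

**Decoupling.** We apply the coupling of Section 1.2 at each MatMul line (Appendices B and C). Up to a small error, $P$ becomes $P_0(W^\sharp,d)$ plus rank-one matrices built from tracked vectors. Here $W^\sharp$ is independent of an approximation $\bar d$ of $d$.

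**Removing the remaining dependence.** The approximation holds only in mean square. So $d$ and $\bar d$ may differ greatly on a small fraction of the coordinates, in a way that depends on $W^\sharp$.

After rounding, there are at most $e^{\kappa n}$ such modifications, with $\kappa$ as small as we like. We prove a concentration inequality that needs no convexity and permits a union bound over all of them (Appendix D). Known results for independent matrices then show that $P_0(W^\sharp,d)$ has no outliers.

**A dichotomy for eigenvectors.** Let $u$ be an extreme eigenvector of $P$. If $u$ correlates with some tracked vector, its weak limit is an eigenvector of $\mathbf P$. Otherwise the rank-one terms annihilate $u$ asymptotically, and $u$ is an approximate eigenvector of $P_0(W^\sharp,d)$. In both cases the limiting eigenvalue has modulus at most $\|\mathbf P\|$ (Appendix E).

## 7 Related Works

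**Strong convergence.** Haagerup and Thorbjørnsen [13] proved convergence of norms for polynomials in GUE matrices. Later work allowed Wigner matrices and deterministic matrices [14–17], and general Gaussian or independent-sum models [18, 19]. Outliers of polynomials with spikes were found in [22]. In these results the additional matrices are deterministic or independent of the random ones. We use that independent case as an input.

**Dependent matrices.** Gaussian conditioning has been used to locate extreme eigenvalues in particular problems, including spectral estimators [23, 24] and Hessians at message passing iterates [25]. Lauditi, Pehlevan and Bordelon [26] use dynamical mean-field theory to derive a finite-dimensional condition for outliers of trained weights. Theorem 3.1 is a rigorous condition of this kind. We know of no earlier operator-norm theorem for general programs, even with Gaussian weights.

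**Universality.** Universality of coordinate averages is known for message passing and related iterations [8–11], and for Tensor Programs [5]. Pastur and Slavin [12] proved it for the limiting Jacobian distribution of a perceptron. These results concern averages and do not determine operator norms.

**Borrowed ideas.** The induction in Appendix C follows the conditioning scheme of [6, 7, 1]. Limits of weight matrices are viewed as operators in [4, 27]. The formula $A+B^*$ parallels Voiculescu's construction of circular elements [32]. The sequential coupling in Lemma D.1 is Marton's [28].

## 8 Conclusion

The $Z$ rules of a Tensor Program determine the norms, outliers and outlier eigenvectors of the matrices built from it. They do so for every weight distribution under which a single weight matrix has the usual limiting norm. Our limits hold in probability, for programs of fixed length. We prove no rates, and we do not treat the eigenvalue distribution of non-normal matrices.

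## A Mathematical Tools

**Fact A.1** [29]. If $w$ is centered with variance $\sigma^2$ and $t^4\mathbb P(|w|>t)\to0$, then the $n\times n$ matrix with iid entries $w/\sqrt n$ has norm tending to $2\sigma$.

We use it to discretize the weights. Given $\varepsilon>0$, take the conditional expectation of $w$ on a fine finite partition and normalize it. This gives a finite-valued function $w^\circ$ of $w$ with mean $0$, variance $1$ and $\|w-w^\circ\|\le\varepsilon$. Applying it entrywise, we get
$$\|W-W^\circ\|\le3\varepsilon\quad\text{whp}.\tag{2}$$

**Fact A.2** [30, Theorem 5.1.1]. Independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le R$ satisfy
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+R\log n.$$

**Fact A.3** [19, Section 2.2.1]. Let $X=X_0+\sum_i X_i$ be an $N\times N$ matrix, with $X_0$ deterministic and Hermitian. Let the $X_i$ be independent, centered and Hermitian, with norm at most $R$. Put
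$$\sigma^2=\|\mathbb E(X-X_0)^2\|,\qquad \sigma_*^2=\sup_{u^*u=v^*v=1}\mathbb E|u^*(X-X_0)v|^2.$$
Let $G$ be Gaussian with the same mean and covariance as $X$. With probability at least $1-Ne^{-t}$, the spectra of $X$ and $G$ are within Hausdorff distance
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

**Fact A.4** [13, Section 2]. Let $(x_i)$ and $(y_i)$ be self-adjoint tuples in unital $C^*$-algebras. Suppose that for all Hermitian matrices $a_i$ with entries in $\mathbb Q+\mathrm i\mathbb Q$, the spectrum of $a_0\otimes1+\sum a_i\otimes y_i$ is contained in that of $a_0\otimes1+\sum a_i\otimes x_i$. Then $\|Q(y)\|\le\|Q(x)\|$ for every polynomial $Q$. (In this appendix, $\otimes$ is the tensor product.)

Fix a compactly supported law $\nu$ on $\mathbb R^r$. Let $\mathcal D_n(\delta)$ be the set of $d\in(\mathbb R^n)^r$ whose empirical law is within $\delta$ of $\nu$ and whose rows are all within $\delta$ of $\operatorname{supp}\nu$. For a polynomial $Q$ in the weight and diagonal letters, put
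$$F(\mathcal W,d)=\big|\operatorname{tr}Q(\mathcal W,d)-\tau(Q)\big|+\big|\,\|Q(\mathcal W,d)\|-\|Q\|_\tau\big|.$$

**Proposition A.5 (The independent case).** *If the weight laws are finite-valued, and $d\in\mathcal D_n(\delta_n)$ is deterministic with $\delta_n\to0$, then $F(\mathcal W,d)\to0$.*

*Proof.* Write each $W$ as $\sqrt2$ times the off-diagonal block of a real Wigner matrix of size $2n$. As deterministic matrices, take the $2\times2$ block matrix units and the matrices $I_2\otimes\operatorname{Diag}(d^i)$. Polynomials in these converge in trace and norm to their counterparts in $M_2\otimes C(\operatorname{supp}\nu)$.

Wigner matrices are asymptotically free from bounded, convergent deterministic matrices [31, Theorem 5.4.5]. This gives the trace statement, and hence the lower bound on the norm.

By [17], independent GOE matrices together with deterministic matrices that converge in trace and norm converge jointly, in trace and norm, to the free product. This gives the norm statement for Gaussian weights.

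For finite-valued weights, consider a Hermitian linear pencil in $W+W^\top$, $\mathrm i(W-W^\top)$ and the diagonals. It has $\sigma=O(1)$ and $R,\sigma_*=O(n^{-1/2})$. Fact A.3 with $t=3\log n$ shows that its spectrum and that of the Gaussian pencil almost surely have the same limit points.

These limit points form the spectrum in the $C^*$-algebra $\prod M_n/\bigoplus M_n$, whose norm is $\limsup_n\|\cdot\|$. Fact A.4 therefore transfers the Gaussian upper bound. ∎

## B The Swap Lemma

The next lemma exchanges $We$ for a fresh Gaussian vector.

**Lemma B.1.** *Let $W$ be as in Setup 2.1, let $\zeta\sim\mathcal N(0,I_n)$, and let $\mathcal F$ be a $\sigma$-algebra, all three mutually independent. Let $e$ be $\mathcal F$-measurable, with empirical law converging to a law of second moment $1$.*

*Using additional independent randomness, one can construct $W'$ with the law of $W$ and $g\sim\mathcal N(0,I_n)$, such that $W',g,\mathcal F$ are mutually independent and*
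$$We\approx g,\qquad W'\approx W+(\zeta-g)\otimes e.$$

*Proof.* First suppose that $w$ takes finitely many values $a_i$, with probabilities $p_i$. Suppose also that $e$ is deterministic with $|e|=1$, and that it is constant on each of a fixed number of blocks $I_b$ of size at least $cn$. Write $e_b$ for its value on $I_b$, and put $c_b=e_b\sqrt{|I_b|/n}$. Then $\sum_bc_b^2=1$.

We treat the rows independently. In the next two steps, $\omega$ is one row of $\sqrt nW$, and $\zeta,g$ are the corresponding coordinates.

**Changing the counts.** Let $N_{bi}$ count the entries of $\omega$ in $I_b$ that equal $a_i$. Put
$$S_{bi}=\frac{N_{bi}-|I_b|p_i}{\sqrt{|I_b|}},\qquad \ell_b(S)=\sum_ia_iS_{bi}=\frac1{\sqrt{|I_b|}}\sum_{\beta\in I_b}\omega_\beta.$$
The corresponding coordinate of $We$ is $\sum_bc_b\ell_b(S)$.

By the central limit theorem, $S$ can be coupled with a centered Gaussian array $Y$ of the same covariance so that $\mathbb E\sum_{b,i}(S_{bi}-Y_{bi})^2\to0$. The convergence is uniform over the allowed block sizes. Draw $Y$ from its conditional law given $S$. The variables $\ell_b(Y)$ are independent standard Gaussians. Define
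$$g=\sum_bc_b\ell_b(Y),\qquad Y'=Y+(\zeta-g)\,\mathbb E[gY].$$
The array $Y-g\,\mathbb E[gY]$ is independent of $g$. Hence $Y'$ has the law of $Y$ and is independent of $g$. Moreover,
$$\ell_b(Y')=\ell_b(Y)+(\zeta-g)c_b.\tag{3}$$
Draw $S'$ from $Y'$ so that $(S',Y')$ has the law of $(S,Y)$. The associated counts $N'$ have the law of $N$ and are independent of $g$.

**Changing the entries.** Whenever $N_{bi}>N'_{bi}$, erase $N_{bi}-N'_{bi}$ uniformly chosen entries of value $a_i$ in $I_b$. Fill the erased places of each block with its missing values, in uniformly random order. Call the result $\omega'$.

Given $(N,Y,\zeta,N')$, the row $\omega$ is a uniform arrangement with counts $N$. The procedure commutes with permutations within blocks, so $\omega'$ is conditionally a uniform arrangement with counts $N'$. Thus $\omega'$ has iid entries with the law of $w$, and it is independent of $g$.

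These rows define $\sqrt nW'$. By construction, $\mathbb E|We-g|^2\to0$.

**The error.** Let $\Delta=W'-W-(\zeta-g)\otimes e$, and let $\Pi$ be the orthogonal projection onto block-constant vectors. By (3), the component of a row of $\Delta$ along the Euclidean unit vector $\mathbb 1_{I_b}/\sqrt{|I_b|}$ is
$$n^{-1/2}\big(\ell_b(S'-Y')-\ell_b(S-Y)\big).$$
So the expected squared Frobenius norm of $\Delta\Pi$ tends to zero.

The rows of $\Delta(I-\Pi)$ are iid copies of $\rho=n^{-1/2}(I-\Pi)(\omega'-\omega)$, and
$$\rho^\top\rho\le\frac Cn\sum_{b,i}|N_{bi}-N'_{bi}|.$$
Thus $\mathbb E\rho^\top\rho=O(n^{-1/2})$. By Hoeffding's inequality, whp every row has $\rho^\top\rho\le n^{-1/4}$.

The vector $\rho$ sums to zero on each block, and its law is invariant under permutations within blocks. So $\mathbb E\rho\rho^\top$ is block diagonal, and each block is a multiple of a projection of rank $|I_b|-1$. This gives $\|\mathbb E\rho\rho^\top\|=O(n^{-3/2})$.

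Apply Fact A.2 to the matrices $\rho\rho^\top\mathbb 1\{\rho^\top\rho\le n^{-1/4}\}$. The expected norm of their sum is $O(n^{-1/2}+n^{-1/4}\log n)$. Hence $\|\Delta(I-\Pi)\|\to0$, and so $\|\Delta\|\to0$.

**The general case.** Fix a small $\varepsilon$ and take $W^\circ$ from (2). Let $E$ have the limiting law of $e$. Choose a finite-valued function $q$ that is almost surely continuous at $E$, takes each of its values with positive probability, and satisfies $\|q(E)-E\|\le\varepsilon$.

For some $c>0$, whp all level sets of $q(e)$ have size at least $cn$. On this $\mathcal F$-measurable event, condition on $\mathcal F$ and apply the construction to $W^\circ$ and $q(e)/|q(e)|$. This gives $(W^\circ)'$ and $g$. Then draw the entries of $W'$ independently from the conditional law of $w$ given $w^\circ$, with the values of $w^\circ$ prescribed by $(W^\circ)'$. Off the event, put $W'=W$ and $g=\zeta$.

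The required laws and independence hold exactly. By (2), applied to both $W$ and $W'$, both errors are at most $C\varepsilon$ whp. Finally, let $\varepsilon$ tend to zero slowly enough with $n$. ∎

## C Proof of the Decoupling Theorem

### C.1 Preliminaries

Fix a stage of a program. Let $\mathcal R_W$ be the span of the $Z^y$ over the lines $Wy$ executed so far. Define $\mathcal L_W$ in the same way from the lines $W^\top y$. Let $\mathcal G$ be the $\sigma$-algebra generated by the variables of the initial vectors and by all the spaces $A_W\mathcal R_W$ and $B_W\mathcal L_W$.

**Lemma C.1.**

1. *If $X\perp\mathcal R_W$, then $A_WX$ is independent of $\mathcal G$. The same holds for $\mathcal L_W$ and $B_W$.*
2. *If $X$ is $\mathcal G$-measurable, then $A_W^*X\in\mathcal R_W$ and $B_W^*X\in\mathcal L_W$.*
3. *Every $Z^x$ defined so far is $\mathcal G$-measurable.*

*Proof.* Part 1 holds because uncorrelated jointly Gaussian variables are independent. For part 2, if $Y\perp\mathcal R_W$, then $\mathbb E[Y\,A_W^*X]=\mathbb E[(A_WY)X]=0$ by part 1. The argument for $B_W$ is the same. Part 3 follows by induction from part 2. ∎

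Let $Z^e$ be a $\mathcal G$-measurable unit vector orthogonal to $\mathcal R_W$, and let $(Z^{f^j})$ be an orthonormal basis of $\mathcal L_W$. The lemma gives
$$\mathbf WZ^e=A_WZ^e+\sum_jt_jZ^{f^j},\qquad t_j=\mathbb E\big[Z^e\,\mathbf W^*Z^{f^j}\big].\tag{4}$$
Here $A_WZ^e$ is a standard Gaussian independent of $\mathcal G$.

### C.2 Proof of Theorem 2.10

We follow the program line by line. For each $W$ we keep a current matrix $W^\sharp$, initially $W$ itself. We also keep fixed linear combinations $e^i$ of the vectors to which $W$ has been applied, and $f^j$ of those to which $W^\top$ has been applied. Their limits form orthonormal bases of $\mathcal R_W$ and $\mathcal L_W$.

Each $e^i$ or $f^j$ comes with a Gaussian vector. Let $\mathsf g$ list these vectors, and let $\mathsf G$ list the corresponding variables $A_WZ^{e^i}$ and $B_WZ^{f^j}$. Let $\mathsf v$ list the initial vectors of the program. The induction hypotheses are:

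- **(a)** The tuple $\mathsf v$, the vectors of $\mathsf g$, the matrices $W^\sharp$ and the unused spare vectors are mutually independent. The vectors of $\mathsf g$ are standard Gaussian, and $W^\sharp$ has the law of $W$.
- **(b)** For each vector $x$ so far, there is a Lipschitz function $\Phi_x$ with $x\approx\bar x:=\Phi_x(\mathsf v,\mathsf g)$ and $Z^x=\Phi_x(Z^{\mathsf v},\mathsf G)$.
- **(c)** $W^\sharp-W\approx\sum_ia^i\otimes e^i+\sum_jf^j\otimes b^j$, where $a^i,b^j$ are fixed linear combinations of program vectors and spare vectors.

By (a), (b) and the law of large numbers, the empirical law of the vectors so far converges to the law of their limits. So the hypotheses at the last line imply the theorem. They hold at the start, and a Nonlin line preserves them.

Consider a line $Wx$; the transposed case is symmetric. Write $Z^x=\sum_ic_iZ^{e^i}+X$ with $X\perp\mathcal R_W$.

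If $X=0$, then $x\approx\sum c_ie^i$. By Fact A.1, $Wx\approx\sum c_iWe^i$. The right side is a linear combination of earlier vectors, so (b) persists.

Otherwise put $e=(x-\sum c_ie^i)/\|X\|$. Apply Lemma B.1 to $W^\sharp$, $\bar e$ and an unused spare vector $\zeta$, with $\mathcal F$ generated by all the other objects in (a). We obtain $g$ and $W'$ with
$$W^\sharp e\approx g,\qquad W'\approx W^\sharp+(\zeta-g)\otimes e.$$

Since $\langle e^i,e\rangle\to0$, hypothesis (c) gives $We\approx g+\sum_j\hat t_jf^j$, with scalars $\hat t_j$ that are bounded in probability. Take inner products with $f^j$. We have $\langle f^j,g\rangle\to0$ by independence, and $\langle f^j,We\rangle=\langle W^\top f^j,e\rangle\to t_j$ by (b). Hence
$$We\approx g+\sum_jt_jf^j.\tag{5}$$
This matches (4), so (b) holds for $We$, and therefore for $Wx$.

Now add $e$ to the $e^i$, add $g$ to $\mathsf g$, and replace $W^\sharp$ by $W'$. Lemma B.1 gives (a). Hypothesis (c) holds with the new vector $a=\zeta-We+\sum_j t_jf^j$, by (5). ∎

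### C.3 Proof of Proposition 2.4

Convergence of empirical laws passes from Lipschitz programs to tracked vectors by the triangle inequality. It also shows that the limit of a tracked vector is unique. Closure under MatMul follows from Fact A.1 and $\|\mathbf W\|\le2$.

Convergence in the quadratic Wasserstein distance implies convergence of the integrals of quadratically bounded, almost surely continuous functions. Applied to the empirical law of $(x,\theta)$, this handles Moment.

For Nonlin, choose a bounded Lipschitz $\tilde\phi$ with $\|\phi(Z^x;\mathring\theta)-\tilde\phi(Z^x)\|<\varepsilon$. Apply the preceding observation to $(\phi-\tilde\phi)^2$. It gives $|\phi(x;\theta)-\tilde\phi(x)|<\varepsilon$ whp. The vector $\tilde\phi(x)$ is tracked because $\tilde\phi$ is Lipschitz. Hence so is $\phi(x;\theta)$. ∎

### C.4 Proof of Proposition 2.6

We show by induction that each row of the program's vectors lies in the support of the joint law of their limits. A continuous function maps this support into the support of the image law. This observation handles Nonlin lines, and it also gives the final conclusion.

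Consider a line $Wx$. Suppose that $Z^x=\sum c_iZ^{y^i}$ for earlier lines $Wy^i$. This relation holds throughout the support, so $x=\sum c_iy^i$ exactly. Then $Wx=\sum c_iWy^i$, and the limits satisfy the same identity.

Otherwise, by (4), $Z^{Wx}$ is a linear combination of earlier variables plus an independent nondegenerate Gaussian. The new support is then the old support times $\mathbb R$. ∎

## D Concentration and Robustness

The norm of a polynomial need not be a convex function of the matrices, so Talagrand's convex concentration inequality does not apply. The next lemma takes its place.

**Lemma D.1.** *Let $X$ be an $n\times mn$ matrix with independent, finite-valued entries bounded by $K$. Suppose $\mathbb P(X\in\mathcal A)\ge e^{-\kappa n}$ with $\kappa\le1$. Then $X$ can be coupled with a random $X'\in\mathcal A$ so that*
$$\mathbb E\|X'-X\|\le C_{K,m}\sqrt n\,(\kappa+1/n)^{1/4}.$$

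*Proof.* Give $X'$ the law of $X$ conditioned on $\mathcal A$. Its relative entropy with respect to the law of $X$ is at most $\kappa n$.

Reveal the entries one at a time, coupling their two conditional laws maximally. Let $\mathbb E_k$ denote expectation given the past at step $k$, and let $p_k$ be the conditional probability of disagreement. Pinsker's inequality and the chain rule give
$$\mathbb E\sum_kp_k^2\le\kappa n/2.$$

Write $X'-X=H+M$, where $H_k=\mathbb E_k(X'_k-X_k)$. Since $|H_k|\le2Kp_k$, the expected Frobenius norm of $H$ is at most $C\sqrt{\kappa n}$.

The entries of $M$ are martingale differences, with $\mathbb E_kM_k^2+\mathbb E_kM_k^4\le Cp_k$. We have
$$\|M\|^4\le\operatorname{Tr}(M^\top M)^2=\sum_{\alpha,\alpha',\beta,\beta'}M_{\alpha\beta}M_{\alpha'\beta}M_{\alpha'\beta'}M_{\alpha\beta'}.$$
A term with $\alpha\ne\alpha'$ and $\beta\ne\beta'$ involves four distinct entries. It has mean zero, because the last of them to be revealed has conditional mean zero. Therefore, with $\ell$ running over all rows and columns,
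$$\mathbb E\|M\|^4\le\sum_\ell\mathbb E\Big(\sum_{k\in\ell}M_k^2\Big)^2.$$

Split each $M_k^2$ into $\mathbb E_kM_k^2$ and a martingale difference. This gives
$$\mathbb E\Big(\sum_{k\in\ell}M_k^2\Big)^2\le C\,\mathbb E\Big[\Big(\sum_{k\in\ell}p_k\Big)^2+\sum_{k\in\ell}p_k\Big]\le C'\Big(n\,\mathbb E\sum_{k\in\ell}p_k^2+1\Big).$$
The last step uses $t\le t^2+1$ and Cauchy–Schwarz. Summing over $\ell$ gives $\mathbb E\|M\|^4\le C''(\kappa n^2+n)$. ∎

Recall $F$ and $\mathcal D_n$ from Appendix A.

**Proposition D.2.** *For every $Q$, $\nu$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $\bar d$ is independent of $\mathcal W$, then whp*
$$F(\mathcal W,d)\le\varepsilon\quad\text{for all }d\in\mathcal D_n(\delta)\text{ with }\sum_i|d^i-\bar d^i|^2\le\delta^2.$$

*Proof.* It suffices to obtain a fixed multiple of $\varepsilon$. Condition on $\bar d$.

On the set where all weights have norm at most $4$ and $d\in\mathcal D_n(1)$, the function $F$ is $\Lambda$-Lipschitz, for some $\Lambda$ independent of $n$. Here we use the operator norm on the weights and the maximum over rows on $d$. By (2), we may therefore assume that the weight laws are finite-valued.

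**One array.** There is $\delta_0\in(0,1]$ such that, for large $n$,
$$\mathbb P(F(\mathcal W,d)>\varepsilon)<\tfrac14\qquad\text{for every }d\in\mathcal D_n(\delta_0).\tag{6}$$
Otherwise a diagonal sequence would contradict Proposition A.5.

Let $\mathcal A_d$ be the event that all weights have norm at most $3$ and $F(\mathcal W,d)>2\varepsilon$. Suppose that $\mathbb P(\mathcal A_d)\ge e^{-\kappa n}$. Place the matrices $\sqrt nW$ side by side, and apply Lemma D.1 and Markov's inequality. If $\kappa$ is small and $n$ is large, then with probability at least $\frac12$ the weights are within $\min(1,\varepsilon/\Lambda)$ of a point of $\mathcal A_d$.

This contradicts (6). So there is a fixed $\kappa>0$ such that $\mathbb P(\mathcal A_d)<e^{-\kappa n}$ for all large $n$ and all $d\in\mathcal D_n(\delta_0)$.

**All arrays.** Put $\eta=\varepsilon/\Lambda$ and let $\delta\le\delta_0$. An array $d$ in the statement has at most $\delta^2n/\eta^2$ rows at distance more than $\eta$ from the corresponding rows of $\bar d$.

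Fix a finite partition of the closed $1$-neighborhood of $\operatorname{supp}\nu$ into cells of diameter at most $\eta$. Record the indices of the exceptional rows and the cell of each. Two arrays with the same record differ by at most $2\eta$ in every row. For small enough $\delta$, there are at most $e^{\kappa n/2}$ records.

Choose one array for each record that occurs. By a union bound, whp none of their events $\mathcal A_d$ happens. Whp the weights also have norm at most $3$. On the intersection of these two events, $F\le4\varepsilon$ for every array in the statement. ∎

## E Proof of the Strong Master Theorem

For a program matrix $P$ and a tracked vector $x$, the vector $Px$ is tracked with limit $\mathbf PZ^x$, its real and imaginary parts being taken separately. This follows from Proposition 2.4, one letter at a time. For a diagonal letter, we use that $d$ is whp bounded by a constant. Also, $\|P\|$ is whp bounded by a constant.

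**Lemma E.1.** *For every program matrix $P$ and $\varepsilon>0$, there are a random matrix $P^\sharp$, a fixed integer $R$, constants $c_j$ and tracked vectors $a^j,b^j$ such that*
$$P\approx P^\sharp+\sum_{j=1}^Rc_j\,a^j\otimes b^j,$$
*and whp $|\operatorname{tr}P^\sharp-\tau(P_0)|\le\varepsilon$ and $\|P^\sharp\|\le\|P_0\|_\tau+\varepsilon$.*

*Proof.* Take $\delta$ from Proposition D.2 with $Q=P_0$. Since $d$ is confined, $d\in\mathcal D_n(\delta)$ whp. Since $d$ is tracked, some Lipschitz program approximates the tuple $d$ within $\delta/2$, whp.

Apply Theorem 2.10 to that program. We obtain matrices $W^\sharp$ and an array $\bar d$, independent of them, that is within $\delta$ of $d$ whp. Proposition D.2 gives both bounds for $P^\sharp=P_0(W^\sharp,d)$.

Now substitute $W^\sharp\approx W+\sum a\otimes b$ into $P^\sharp$ and expand. Up to an error of vanishing norm, $P-P^\sharp$ is a linear combination of words that each contain a rank-one letter. Such a word has the form
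$$T_1(x\otimes y)T_2=(T_1x)\otimes(T_2^\top y),$$
and both factors on the right are tracked. ∎

**Traces.** The lemma gives $\operatorname{tr}P\to\tau(P_0)$. Let $\zeta$ be a spare vector on which $P$ does not depend. Given $P$, the quantity $\langle\zeta,P\zeta\rangle$ has mean $\operatorname{tr}P$ and variance $O(\|P\|^2/n)$. Hence
$$\tau(P_0)=\mathbb E[Z^\zeta\,\mathbf PZ^\zeta].\tag{7}$$
Applying (7) to $(P^*P)^k$ and letting $k\to\infty$ gives
$$\|P_0\|_\tau\le\|\mathbf P\|.\tag{8}$$

**Proof of Theorem 2.7.** Replacing $P$ by $P^*P$, we may assume that $P$ is self-adjoint.

For complex combinations $x$ of program vectors, $|Px|\to\|\mathbf PZ^x\|$ and $|x|\to\|Z^x\|$. The variables $Z^x$ are dense. So for every $\varepsilon>0$, whp $\|P\|\ge\|\mathbf P\|-\varepsilon$.

Suppose that the upper bound fails. Then for some $\varepsilon>0$, the event $\|P\|\ge\|\mathbf P\|+2\varepsilon$ has probability bounded below along a subsequence.

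Apply Lemma E.1 with this $\varepsilon$. Choose program vectors $x^1,x^2,\dots$ whose limits are dense in $\mathcal H$. Let $\mathcal Y$ be the countable family consisting of all $x^i$, $Px^i$, $a^j$ and $b^j$.

Realize all widths on one probability space. Pass to a further subsequence along which, almost surely:

- all inner products in $\mathcal Y$ converge to their limits;
- the error in Lemma E.1 tends to zero;
- eventually $\|P^\sharp\|\le\|\mathbf P\|+\varepsilon$, which is possible by (8).

With positive probability, $\|P\|\ge\|\mathbf P\|+2\varepsilon$ infinitely often along this subsequence. Fix such an outcome and keep only those $n$. Choose $u$ with $|u|=1$, $Pu=\lambda_nu$ and $|\lambda_n|=\|P\|$.

After one more extraction, $\lambda_n\to\lambda$, and $u^*y/n$ converges for every $y\in\mathcal Y$. Because the inner products in $\mathcal Y$ converge, these limits define a linear functional of norm at most $1$ on the span of the $Z^y$. So there is $U$ in the complexification of $\mathcal H$ with
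$$u^*y/n\to\mathbb E[\,\overline UZ^y]\qquad(y\in\mathcal Y).$$

From $u^*Px^i=\lambda_nu^*x^i$ and density, we get $\mathbf PU=\lambda U$. Since $|\lambda|>\|\mathbf P\|$, this forces $U=0$. Therefore $u^*b^j/n\to0$ for every $j$, and so $|Pu-P^\sharp u|\to0$. It follows that
$$|\lambda|\le\limsup\|P^\sharp\|\le\|\mathbf P\|+\varepsilon,$$
a contradiction. ∎

**Proof of Corollary 2.8.** Let $f$ be continuous, and let $T$ be a finite sum of rank-one letters. Polynomial approximation and Theorem 2.7 give
$$\|f(P)-T\|\to\|f(\mathbf P)-\mathbf T\|.\tag{9}$$

For part 1, take $T=0$. Apply (9) to the distance function from the spectrum of $\mathbf P$, and to bump functions centered on a finite net of that spectrum.

For part 2, we may assume by part 1 that $f$ is continuous everywhere. Then $f(P)x$ is approximated by the tracked vectors $q(P)x$, with $q$ a polynomial.

For part 3, choose a continuous $f$ that equals $1$ near $\lambda$ and $0$ near the rest of the spectrum of $\mathbf P$. By part 1, $f(P)$ is whp the spectral projection in question. By density, there are program vectors $x^1,\dots,x^k$ such that the $f(\mathbf P)Z^{x^i}$ form a basis of $\ker(\mathbf P-\lambda)$.

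Apply Gram–Schmidt to the vectors $f(P)x^i$. This gives tracked orthonormal vectors $u^i$ in the range of $f(P)$, whose limits form an orthonormal basis of the eigenspace. By (9), $f(P)\approx\sum_iu^i\otimes u^i$. Orthogonal projections at distance less than $1$ have the same rank, so $f(P)$ has rank $k$ whp. ∎

## F Proof of the Strong Free Independence Principle

The trace statement of Theorem 4.1 was proved in Appendix E. By (7), applied to the powers of $P$, the law of $P_0$ under $\tau$ is the spectral measure of $\mathbf P$ at $Z^\zeta$. So $\Sigma$ lies in the spectrum of $\mathbf P$.

Let $f$ be a real continuous function that vanishes on $\Sigma$. We show that $f(\mathbf P)$ is compact.

Fix $\varepsilon>0$. Choose a polynomial $q$ within $\varepsilon$ of $f$ on $[-\|\mathbf P\|-1,\|\mathbf P\|+1]$. Then $\|q(P_0)\|_\tau=\max_\Sigma|q|\le\varepsilon$. By Lemma E.1 applied to $q(P)$, the matrix $f(P)$ is whp within $4\varepsilon$ of a matrix of rank at most $R$.

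Suppose that $\|f(\mathbf P)X\|>4\varepsilon\|X\|$ for all nonzero $X$ in some subspace of dimension $R+1$. By density, we may take this subspace to be spanned by limits of program vectors. By Corollary 2.8(2), those vectors whp span a subspace of dimension $R+1$ on which $|f(P)x|>4\varepsilon|x|$ for $x\ne0$. This is impossible, since the matrix of rank at most $R$ annihilates a nonzero vector of that subspace.

Hence the spectral subspace of $|f(\mathbf P)|$ above $4\varepsilon$ has finite dimension for every $\varepsilon$, and $f(\mathbf P)$ is compact. Taking $f=\operatorname{dist}(\cdot,\Sigma)$ shows that the spectrum of $\mathbf P$ outside $\Sigma$ consists of isolated eigenvalues of finite multiplicity. The last assertion of the theorem follows from parts 1 and 3 of Corollary 2.8. ∎
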